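\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Urn models with nowhere smooth rate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the large deviation rate function $I$ of a balanced urn with a strictly positive replacement matrix, through its Legendre transform $\Lambda$. The function $\Lambda$ is always of class $C^r$ for some $r>1$, and we show that no fixed exponent above one is guaranteed, even locally. For any $1<r<r'$ there is a positive rational replacement matrix of rank four, with all nonprincipal eigenvalues zero, for which $\Lambda$ is $C^r$ everywhere and $C^{r'}$ on no open set. When $r'\leq 2$ the rate function is nowhere $C^2$. The number of colors is finite and depends on $r$ and $r'$. The proof computes $\Lambda$ along a flow, and constructs urns for which this flow is of Lorenz type.
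\end{abstract}

{\bf 2020 Subject classification:} Primary: 60F10, Secondary: 60C05, 37D45.

\section{Introduction}

Consider an urn with $d$ colors and a $d\times d$ stochastic replacement matrix $R$. Throughout the article all entries of $R$ are positive. The initial composition $\bC_0$ is a probability row vector. At time $n$ color $j$ is drawn with probability $C_{nj}/(n+1)$, and row $j$ of $R$ is put into the urn. Thus $\bC_{n+1}=\bC_n+\bchi_{n+1}R$, where $\bchi_{n+1}$ is the indicator vector of the color drawn. If $R$ and $\bC_0$ are rational, clearing denominators gives an ordinary P\'olya urn with whole balls.

The proportions $\bC_n/(n+1)$ converge almost surely to the stationary distribution $\bpi$ of $R$, and the nonprincipal eigenvalues determine the size of the fluctuations, see Janson \cite{janson}. For two and three colors and real eigenvalues, Dasgupta \cite{dasgupta} used eigenvectors and Jordan vectors to obtain Azuma-Hoeffding bounds. Along an eigenvector with eigenvalue $\lambda$, his exponent has order $n$, $n/\log n$ or $n^{2-2\lambda}$ according as $\lambda$ is below, at or above $1/2$. He chose to look for bounds because the exact exponential rate is hard to understand, even for simple urns. That rate is our subject. It is given by
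\[
I(x)=\sup_{\theta\in\R^d}\{x\theta-\Lambda(\theta)\},\qquad
\Lambda(\theta)=\lim_{n\to\infty}\frac1n\log Ee^{\bC_n\theta}.
\]

For sums of bounded i.i.d.\ vectors, and for the Markov chain with transition matrix $R$, the analogue of $\Lambda$ is real analytic. For two color urns $\Lambda$ can be found by quadratures, see Flajolet, Gabarr\'o and Pekari \cite{fgp}, Bryc, Minda and Sethuraman \cite{bms}, and Franchini \cite{franchini, franchini2}, who also covers nonlinear urns. An isolated singularity may then occur at the limit point, see \cite{franchini} and Jack and Harris \cite{jack}. For any number of colors, the large deviation principle for the frequencies of the draws is due to Budhiraja and Waterbury \cite{bw}, and was extended by Budhiraja, Waterbury and Zoubouloglou \cite{bwz}. They express the rate function as the value of an infinite horizon control problem. One would like to know whether the two color picture persists, so that $I$ is smooth away from a thin set of phase transitions, with singularities that can be read from the eigenvalues.

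We show that it does not. For real $r\geq1$ let $C^r$ denote the usual local H\"older class, and call a function {\em nowhere $C^r$} if it is $C^r$ on no nonempty open set. For every positive $R$ the function $\Lambda$ is $C^r$ for some $r>1$ (Theorem \ref{regular}). Our main result (Theorem \ref{main}) goes in the other direction.

\begin{quote}
{\em For any $1<r<r'$ there is a positive rational stochastic matrix $R$ of rank four, with $R^2=\bone\bpi$, for which $\Lambda$ is $C^r$ and nowhere $C^{r'}$. The rate function $I$ is nowhere $C^{\max(r',2)}$ on its domain.}
\end{quote}

Here $\bone$ is the column of ones, so every nonprincipal eigenvalue is zero. This is the most favorable case for the martingale method, and the urn concentrates at the same order as an i.i.d.\ sum. Nevertheless every $\theta$ is a point of phase transition. We also obtain urns whose fluctuations have order $\sqrt n$, but become almost linear in $n$, along a subsequence, under a generic exponential tilt. The examples use many colors, but if random replacements are allowed and $r'>3$ then four colors suffice.

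The starting point is the differential system attached to a balanced urn by Flajolet, Dumas and Puyhaubert \cite{fdp}. Brenig et al.\ \cite{brenig} observed that such systems are equivalent to a wide class of nonlinear equations, and Andrade, Frongillo and Piliouras \cite{afp} embedded general flows approximately in the closely related replicator equation. We need a more precise realization, in which the matrix is positive, the prescribed flow fills the whole phase space, and the unstable eigenvalue is nearly as large as positivity allows. That a discounted sum along chaotic orbits can be rough is an idea going back to Weierstrass, see Kaplan, Mallet-Paret and Yorke \cite{kmy}. Pressure functions with prescribed singularities were constructed by Kucherenko and Quas \cite{kq}, using the freedom of an arbitrary continuous potential. Here the only datum is a finite rational matrix.

The article is arranged as follows. In section 2 we write $e^{-\Lambda}$ as an integral along a flow and prove the general regularity. In section 3 we show that a saddle point of the flow produces singularities along its whole stable set. In section 4 polynomial vector fields are realized by urns, and section 5 contains the main theorem. The vector field used there is constructed in the Appendix.

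\section{Positive replacement matrices}

Let $\rho=\min R_{ij}>0$. The letters $K$ and $c$ stand for positive constants which may change from line to line. For $\eta\in\R^d$ consider the system of \cite{fdp}, in the logarithmic form
\begin{equation}\label{ode}
y_i'(s)=\sum_jR_{ij}e^{y_j(s)},\qquad y(0)=\eta .
\end{equation}
With $S=\sum_je^{y_j}$ we have $\rho S\leq y_i'\leq S$, and so $\rho S^2\leq S'\leq S^2$. Hence the solution explodes at a finite time $T=T(\eta)$, and
\begin{equation}\label{blow}
\frac1{T-s}\leq S(s)\leq\frac1{\rho(T-s)},\qquad 0\leq s<T.
\end{equation}

\begin{proposition}\label{mgf}
Uniformly for $\theta$ in compact sets,
\[
\log Ee^{\bC_n\theta}=-n\log T(R\theta)+O(\log^2n).
\]
In particular $\Lambda(\theta)=-\log T(R\theta)$, whatever $\bC_0$ is.
\end{proposition}

{\bf Proof:} Put $\bN_n=\bchi_1+\cdots+\bchi_n$ and $\eta=R\theta$, so that $\bC_n\theta=\bC_0\theta+\bN_n\eta$. Take two urns with different initial compositions and condition on their first draws. As long as the later draws agree, their color counts at time $k\geq1$ are at least $k\rho$ and differ by at most 2. Since $\prod_{k=1}^{n}(1+\frac2{k\rho})$ grows polynomially, changing $\bC_0$ changes $Ee^{\bN_n\eta}$ by a factor of at most $(n+1)^K$.

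Let $b_n^i$ be this expectation when $\bC_0$ is row $i$ of $R$. The draws can then be generated on a random recursive tree, as in \cite{mm}. Vertex 0 has color $i$, and each new vertex picks a uniform parent and takes its color from the row of $R$ given by the parent's color. In the tree on $\{0,\ldots,n+1\}$ cut the edge between 0 and 1. The size of the part containing 0 is uniform on $\{1,\ldots,n+1\}$, and given the sizes the two parts are independent random recursive trees. Therefore
\begin{equation}\label{rec}
(n+1)b^i_{n+1}=\sum_{k=0}^nb_k^i\sum_jR_{ij}e^{\eta_j}b^j_{n-k}.
\end{equation}
This says that $e^{y_i(s)}=e^{\eta_i}\sum_nb_n^is^n$ for small $s$. The coefficients are positive, so by Pringsheim's theorem the identity holds on $[0,T)$. With $\beta_n=T^{n+1}\sum_ie^{\eta_i}b_n^i$, the bounds (\ref{blow}) become
\begin{equation}\label{abel}
\frac1{1-x}\leq\sum_k\beta_kx^k\leq\frac1{\rho(1-x)},\qquad0\leq x<1.
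\end{equation}
By (\ref{blow}) at $s=0$, $\log T$ is bounded on compact sets. So it is enough to prove $\log\beta_n=O(\log^2n)$.

Taking $x=n/(n+1)$ gives $\sum_{k\leq n}\beta_k\leq K(n+1)$, which settles the upper bound. Next take $x=1-q/n$, with $q$ a large constant and $n$ large. The sum in (\ref{abel}) is at least $n/q$. The terms with $k\geq n$ contribute at most
\[
x^{n/2}\sum_k\beta_kx^{k/2}\leq\frac{2ne^{-q/2}}{\rho q}\leq\frac n{4q},
\]
and those with $k<cn$ contribute at most $n/(4q)$ if $c$ is small. Hence $\beta_k\geq1/(2q)$ for some $k\in[cn,n-1]$. A single term of (\ref{rec}), with the comparison of the first paragraph, gives $\beta_n\geq(n+1)^{-K}\beta_k\beta_{n-1-k}$. Repeating this step $O(\log n)$ times brings the index down to a bounded value, and gives $\log\beta_n\geq-K\log^2n$. \hfill $\Box$

\medskip

We now separate the principal direction from the others. Let $m=\mathrm{rank}\,R-1$. If $m=0$ then $\Lambda$ is linear, so assume $m\geq1$. A rank factorization of $R-\bone\bpi$ gives
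\begin{equation}\label{pres}
R_{ij}=\pi_j(1+a_i\cdot v_j),\qquad\sum_j\pi_ja_j=\sum_j\pi_jv_j=0,
\end{equation}
where each of the families $(a_j)$ and $(v_j)$ spans $\R^m$. For $z\in\R^m$ define
\[
M(z)=\sum_j\pi_je^{a_j\cdot z},\qquad f(z)=\frac1{M(z)},\qquad
V(z)=\frac1{M(z)}\sum_j\pi_jv_je^{a_j\cdot z}.
\]
By Jensen's inequality $0<f\leq1$, with $f(z)=1$ only for $z=0$. Each derivative of $f$ is bounded by a constant times $f$. The vector field $V$ and all its derivatives are bounded, and $V(0)=0$. Let $\Phi_t$ be its flow, and put
\begin{equation}\label{u}
u(z)=\int_0^\infty e^{-t}f(\Phi_tz)\,dt .
\end{equation}

Write $Az=(a_i\cdot z)_{i\leq d}$. The curve
\begin{equation}\label{curve}
y=t\bone+A\Phi_tz
\end{equation}
satisfies $dy_i/dt=1+a_i\cdot V(\Phi_tz)=e^{-t}f(\Phi_tz)\sum_jR_{ij}e^{y_j}$. So it solves (\ref{ode}) in the time $s$ given by $ds=e^{-t}f(\Phi_tz)\,dt$. Since $\bpi y=t$ tends to infinity, $T(Az)=u(z)$. Also $T(\eta+b\bone)=e^{-b}T(\eta)$ for real $b$, and $R\theta=(\bpi\theta)\bone+AB\theta$, where $B\theta=\sum_j\pi_j\theta_jv_j$. We conclude that
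\begin{equation}\label{formula}
\Lambda(\theta)=\bpi\theta-\log u(B\theta).
\end{equation}
As $B$ maps $\R^d$ onto $\R^m$, the function $\Lambda$ is $C^r$ near $\theta$ exactly when $u$ is $C^r$ near $B\theta$.

\begin{theorem}\label{regular}
Let $R$ be positive and stochastic, and let $\psi(R)=\max_{i,j}|R_{ij}/\pi_j-1|$. Then $\Lambda$ is $C^r$ for some $r>1$, and also for every $r\geq1$ with $r\psi(R)<1$.
\end{theorem}

{\bf Proof:} Use the norm $\|\xi\|=\max_i|a_i\cdot\xi|$ on $\R^m$, and note that $\psi=\max|a_i\cdot v_j|$. The number $a_i\cdot DV(z)\xi$ is the covariance of $a_i\cdot v_j$ and $a_j\cdot\xi$ when $j$ has law $\pi_je^{a_j\cdot z}/M(z)$. Hence $\|DV\|\leq\psi$ and $\|D\Phi_t\|\leq e^{\psi t}$. By induction, the equation for $D^k\Phi_t$ has linear part $DV$ and a forcing term $O(e^{k\psi t})$, so $D^k\Phi_t=O(e^{k\psi t})$. By the chain rule and interpolation, the $C^r$ norm of $f\circ\Phi_t$ is $O(e^{r\psi t})$. The second assertion now follows from (\ref{u}).

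For the first assertion it suffices to prove
\begin{equation}\label{first}
\|D(f\circ\Phi_t)\|\leq Ke^{(1-\rho^2)t}.
\end{equation}
Indeed, interpolating with the bound $Ke^{2\psi t}$ on second derivatives then makes (\ref{u}) converge in $C^{1+\alpha}$ for small $\alpha>0$.

Let $\xi(s)$ be the derivative of the solution of (\ref{ode}) started at $Az$, with respect to $z$ in a unit direction $w$. Both $\xi$ and $y'$ solve the linearized equation. So the ratios $q_i=\xi_i/y_i'$ satisfy
\[
q_i'=\sum_j\frac{R_{ij}e^{y_j}y_j'}{y_i'}\,(q_j-q_i),
\]
where the $j$th coefficient is at least $\rho^2e^{y_j}$. Thus $\max q_i-\min q_i$ decreases at relative rate at least $\rho^2S\geq\rho^2\,dt/ds$. Since $|q_i(0)|\leq1/\rho$, this difference is $O(e^{-\rho^2t})$. Differentiating (\ref{curve}) with $t=\bpi y$ held fixed gives
\[
a_i\cdot D\Phi_t(z)w=y_i'\,(q_i-\bar q),\qquad\bar q=\bpi\xi/\bpi y',
\]
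and $\bar q$ is a weighted mean of the $q_j$. Finally $y_i'\leq S\leq e^tM(\Phi_tz)/\rho$ and $\|Df\|\leq K/M$, which proves (\ref{first}). \hfill $\Box$

\medskip

{\bf Remark:} Since $\Lambda$ is finite and differentiable, the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{dz} shows that $\bC_n/(n+1)$ satisfies the large deviation principle with the rate function $I$ of section 1. By (\ref{blow}) at $s=0$, the difference $\Lambda(\theta)-\max_i(R\theta)_i$ is bounded. So $I$ is finite exactly on the convex hull $\mathcal K$ of the rows of $R$, a polytope of dimension $m$. Smoothness of $I$ refers to the relative interior of $\mathcal K$.

\section{One positive nonprincipal eigenvalue}

The matrix $J=DV(0)=BA$ has the same nonzero eigenvalues as $AB=R-\bone\bpi$. A positive nonprincipal eigenvalue of $R$ thus makes the origin unstable for the flow. We show that the resulting singularity of $u$ appears at every point of the {\em stable set} $\{z:\Phi_tz\to0\mbox{ as }t\to\infty\}$.

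The coefficient of the singular term can vanish by accident, so we work with the family
\[
R_\varepsilon=\bone\bpi+\varepsilon(R-\bone\bpi),\qquad0<\varepsilon\leq1.
\]
Passing to $R_\varepsilon$ replaces $v_j$ by $\varepsilon v_j$, which only slows down the flow. The function (\ref{u}) becomes
\[
u_\varepsilon(z)=\frac1\varepsilon\int_0^\infty e^{-t/\varepsilon}f(\Phi_tz)\,dt .
\]

\begin{theorem}\label{singular}
Suppose $J$ has a simple eigenvalue $\lambda>0$, and its other eigenvalues have negative real parts. There is a set $\mathcal E\subset(0,1]$, finite in each interval $[\varepsilon_0,1]$ with $\varepsilon_0>0$, with the following property. If $\varepsilon\notin\mathcal E$ and $r>1/(\varepsilon\lambda)$, then $u_\varepsilon$ is not $C^r$ in any open set that meets the stable set of the origin.
\end{theorem}

{\bf Proof:} Let $e_+$ be an eigenvector for $\lambda$. The unstable manifold of the origin is an analytic curve, on which the flow can be linearized. So it is the image of a real analytic map $\gamma:\R\to\R^m$ with
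\[
\gamma(0)=0,\qquad\gamma'(0)=e_+,\qquad\Phi_t\gamma(x)=\gamma(e^{\lambda t}x).
\]
For a function $F$ of one variable write $\Delta_h^kF=\sum_{l=0}^k(-1)^{k-l}\binom klF(lh)$. Put $g=f\circ\gamma$ and
\[
\mathcal M_k(\sigma)=\int_0^\infty x^{-\sigma-1}\Delta_x^kg\;dx .
\]
This is holomorphic for $0<\mathrm{Re}\,\sigma<k$. Suppose it vanished identically. Then $\Delta_x^kg=0$ for all $x>0$, by uniqueness for the Mellin transform. For $n\geq k$ the operator $\Delta_x^k$ takes the $n$th power to a positive multiple of $x^n$, so $g$ would be a polynomial. This is impossible, since $g$ is bounded and has a strict maximum at 0. Hence the zeros of $\mathcal M_k$ are isolated. Let $\mathcal E$ consist of those $\varepsilon$ for which $\sigma=1/(\varepsilon\lambda)$ is a zero of $\mathcal M_k$ for every $k>\sigma$. It is finite in each $[\varepsilon_0,1]$.

Now fix $z$ in the stable set. The orbit $z_t=\Phi_tz$ tends to 0 exponentially fast. We first find a line through $z$ which the flow stretches onto $\gamma$. For $w\in\R^m$ the vector $\xi(t)=e^{-\lambda t}D\Phi_t(z)w$ solves
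\[
\dot\xi=(J-\lambda)\xi+G(t)\xi,\qquad\int_0^\infty\|G(t)\|\,dt<\infty,
\]
where $G(t)=DV(z_t)-J$. The matrix $e^{t(J-\lambda)}$ converges to the spectral projection $\Pi$ onto $\R e_+$. The solution with $\xi(t_0)=e_+$ is therefore bounded on $[t_0,\infty)$, uniformly in $t_0$, and converges to $e_++\Pi\int_{t_0}^\infty G\xi\,dt$. For large $t_0$ this limit is not zero. After rescaling we obtain $w$ with $\xi(t)\to e_+$. Define
\[
\gamma_\tau(x)=\Phi_\tau(z+e^{-\lambda\tau}xw),\qquad\tau\geq0,
\]
so that $\Phi_t\gamma_\tau(x)=\gamma_{\tau+t}(e^{\lambda t}x)$.

The functions $V$ and $f$ are holomorphic near the closure of $\{z_t:t\geq0\}$. A nearby complex solution $z_t+\delta(t)$ obeys $\dot\delta=J\delta+O((|z_t|+|\delta|)|\delta|)$. By Gronwall's inequality,
\[
|\delta(t)|\leq K|\delta(0)|\exp\Big(\lambda t+K\int_0^t(|z_s|+|\delta(s)|)\,ds\Big).
\]
A continuity argument then gives $|\delta(t)|\leq K|\delta(0)|e^{\lambda t}$ for as long as $|\delta(0)|e^{\lambda t}$ stays below a small constant. Hence $\gamma_\tau$ and $f\circ\gamma_\tau$ are holomorphic and bounded on a disc around 0, uniformly in $\tau\geq0$. Cauchy's estimates for small $h$, and $0<f\leq1$ for other $h$, give
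\begin{equation}\label{dom}
|\Delta_h^k(f\circ\gamma_\tau)|\leq K\min(1,h^k),\qquad h>0,\ \tau\geq0.
\end{equation}
For small real $x$ and $0\leq t\leq\tau$, Cauchy's estimates also give
\[
\Phi_{-t}\gamma_\tau(x)=\gamma_{\tau-t}(e^{-\lambda t}x)=z_{\tau-t}+e^{-\lambda t}x\,\xi(\tau-t)+O(e^{-2\lambda t}).
\]
So any limit point $p$ of $\gamma_\tau(x)$ as $\tau\to\infty$ satisfies $\Phi_{-t}p=e^{-\lambda t}xe_++O(e^{-2\lambda t})$. It thus lies on the unstable manifold and equals $\gamma(x)$. Applying the flow, $\gamma_\tau(x)\to\gamma(x)$ for every real $x$.

Let $\varepsilon\notin\mathcal E$ and $\sigma=1/(\varepsilon\lambda)$, and choose $k>\sigma$ with $\mathcal M_k(\sigma)\neq0$. Put $U(x)=u_\varepsilon(z+xw)$ and $h=e^{-\lambda\tau}$. Shifting the variable of integration by $\tau$ gives
\[
h^{-\sigma}\Delta_h^kU=\frac1\varepsilon\int_{-\tau}^\infty e^{-t/\varepsilon}\,\Delta^k_{e^{\lambda t}}(f\circ\gamma_{\tau+t})\,dt .
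\]
By (\ref{dom}) and dominated convergence, the right side tends to $\sigma\mathcal M_k(\sigma)\neq0$ as $h\downarrow0$. If $u_\varepsilon$ were $C^r$ near $z$ with $r>\sigma$, we would have $\Delta_h^kU=O(h^{\min(r,k)})=o(h^\sigma)$, a contradiction. \hfill $\Box$

\section{Urns from polynomial vector fields}

In view of Theorem \ref{singular} we want an urn whose stable set is dense. To make Theorems \ref{regular} and \ref{singular} nearly meet, we also want $\lambda$ close to $\psi$. The next theorem reduces both requirements to questions about polynomial vector fields. For a vector or a matrix, $|\cdot|_1$ denotes the sum of the absolute values of the entries. Let $\Psi(z)=(\sinh z_1,\ldots,\sinh z_m)$, a diffeomorphism of $\R^m$.

\begin{theorem}\label{realize}
Let $P$ be a polynomial vector field on $\R^m$ with rational coefficients, such that $P(0)=0$ and $J_0=DP(0)$ is invertible. Let $0<\delta<1$. There is a positive rational stochastic matrix $R$ of rank $m+1$ and of the form (\ref{pres}), the $a_j$ being the integer points of a cube $[-N,N]^m$ with $N$ an integer, such that

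(a) $\Psi$ carries $V$ to $P$ multiplied by a positive analytic function;

(b) $\psi(R)<1$, and $DV(0)=c_0J_0$ with $c_0\geq(1-\delta)/|J_0|_1$.
\end{theorem}

{\bf Proof:} The field with components $\widetilde P_l(z)=P_l(\Psi(z))\prod_{k\neq l}\cosh z_k$ is carried by $\Psi$ to a positive multiple of $P$. It is a finite sum
\[
\widetilde P(z)=\sum_{b\in\mathbb Z^m,\ |b|_\infty\leq n_0}p(b)e^{b\cdot z},\qquad p(b)\in\mathbb Q^m,
\]
with $\sum p(b)=0$ and $\sum p(b)b^T=J_0$. To obtain (b) we smooth these coefficients by a convolution, which only multiplies the field by another positive function.

Let $g(x)=\prod_lg_1(x_l)$, where $g_1(x)=c_q(1-x^{2q})_+^3$ and the rational number $c_q$ makes $\int g_1=1$. Then $g$ is even and $C^2$, and $\int|\partial_lg|=2c_q$, which tends to 1 as $q\to\infty$. Fix an integer $q$ with $2c_q<1/(1-\delta)$. For large $n$ put $N=n+n_0$ and
\[
\nu(a)=n^{-m}\sum_bp(b)\,g\Big(\frac{a-b}n\Big),\qquad
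h(z)=n^{-m}\sum_{a\in\mathbb Z^m}g\Big(\frac an\Big)e^{a\cdot z}.
\]
The function $\nu$ on $\mathbb Z^m$ is supported in $Q=[-N,N]^m\cap\mathbb Z^m$, and
\[
\sum_{a\in Q}\nu(a)e^{a\cdot z}=h(z)\widetilde P(z).
\]
Moreover $h>0$, and $h(0)\to1$ as $n\to\infty$. Taylor's formula gives, uniformly in $a$,
\begin{equation}\label{taylor}
\nu(a)=-n^{-m-1}J_0\nabla g(a/n)+O(n^{-m-2}).
\end{equation}

Take the points of $Q$ as the colors, and define
\[
W(a)=N\max\{|\nu(a)|_1,|\nu(-a)|_1\}+n^{-m-1},\qquad Z=\sum_{a\in Q}W(a),
\]
\[
\pi_a=\frac{W(a)}Z,\qquad v_a=\frac{\nu(a)}{W(a)},\qquad R_{a'a}=\pi_a(1+a'\cdot v_a).
\]
We have $|a'\cdot v_a|<1$ for $a,a'\in Q$. Also $\sum\pi_av_a=0$ because $\widetilde P(0)=0$, and $\sum\pi_aa=0$ because $W$ is even. So $R$ is positive, rational and stochastic, has stationary distribution $\bpi$, and satisfies $\psi(R)<1$. Its vector field is $V=h\widetilde P/(ZM)$, which proves (a). In particular $DV(0)=h(0)J_0/Z$ is invertible, so the $v_a$ span $\R^m$ and $R$ has rank $m+1$. Finally, by (\ref{taylor}),
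\[
\lim_{n\to\infty}Z=\int|J_0\nabla g|_1\leq2c_q|J_0|_1,
\]
and (b) holds for large $n$. \hfill $\Box$

\section{Multicolor cases with nowhere smooth rate functions}

The vector field we use is supplied by the following proposition, whose proof is in the Appendix.

\begin{proposition}\label{chaos}
For each $0<\delta<1$ there are a polynomial vector field $P$ on $\R^3$ with rational coefficients, and a number $L>0$, such that

(a) $P(0)=0$, and $DP(0)$ has one positive eigenvalue, which is at least $(1-\delta)|DP(0)|_1$, and two eigenvalues with negative real parts;

(b) $\zeta\cdot P(\zeta)<0$ for $|\zeta|\geq L$;

(c) the stable set of the origin is dense in $\R^3$.
\end{proposition}

\begin{theorem}\label{main}
For any $1<r<r'$ there are an integer $d$ and a positive rational stochastic $d\times d$ matrix $R$ of rank four, with $R^2=\bone\bpi$, such that for every initial composition

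(a) $\Lambda$ is $C^r$ on $\R^d$ and nowhere $C^{r'}$;

(b) $I$ is nowhere $C^{\max(r',2)}$ on $\mathcal K$.
\end{theorem}

{\bf Proof:} Choose $\delta$ with $(1-\delta)^2>r/r'$, and take $P$ from Proposition \ref{chaos}. We first give it a degenerate zero, which will later be used to remove the eigenvalues. Pick $z^*$ with all $e^{z_l^*}$ rational, such that the rational point $\zeta^*=\Psi(z^*)$ has $|\zeta^*|>L$. Put
\[
P^*(\zeta)=\frac{|\zeta-\zeta^*|^2}{|\zeta^*|^2}\,P(\zeta).
\]
Then $DP^*(0)=DP(0)$. In passing from $P$ to $P^*$, the stable set of the origin loses at most the backward half orbit of $\zeta^*$. By Proposition \ref{chaos}(b) this curve runs off to infinity, so it is closed and nowhere dense. The stable set therefore remains dense.

Apply Theorem \ref{realize} to $P^*$. We use the notation of sections 2 and 3 for the resulting matrix $R$. The matrix in the statement will be a modification $\widehat R$ of it. The stable set of $V$ is dense, and Theorem \ref{singular} applies with $\lambda\geq(1-\delta)^2>r/r'$. So there is a rational $\varepsilon\notin\mathcal E$ with
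\[
\frac1{r'\lambda}<\varepsilon<\frac1r .
\]
Since $\psi(R_\varepsilon)<\varepsilon$, Theorem \ref{regular} shows that $u_\varepsilon$ is $C^r$. Since $1/(\varepsilon\lambda)<r'$, Theorem \ref{singular} shows that it is nowhere $C^{r'}$.

Now define
\[
w_j=\frac{\pi_je^{a_j\cdot z^*}}{M(z^*)},\qquad\widehat R_{ij}=w_j(1+\varepsilon\,a_i\cdot v_j).
\]
This is $R_\varepsilon$ with its columns multiplied by positive rational numbers, so it is positive, rational and of rank four. The field $MV$ vanishes to second order at $z^*$, that is,
\[
\sum_jw_jv_j=0,\qquad\sum_jw_jv_ja_j^T=0 .
\]
The first identity makes $\widehat R$ stochastic. The two together give
\[
(\widehat R^2)_{ik}=w_k\Big(1+\varepsilon\sum_jw_j\,a_j\cdot v_k\Big),
\]
which does not depend on $i$. Hence $\widehat R^2=\bone\widehat{\bpi}$, where $\widehat{\bpi}$ is the stationary distribution of $\widehat R$.

If $y$ solves (\ref{ode}) for $\widehat R$, then $y+Az^*-(\log M(z^*))\bone$ solves it for $R_\varepsilon$. The computation leading to (\ref{formula}) therefore gives
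\[
\widehat\Lambda(\theta)=\sum_jw_j\theta_j-\log M(z^*)-\log u_\varepsilon\Big(z^*+\varepsilon\sum_jw_j\theta_jv_j\Big).
\]
The argument of $u_\varepsilon$ is an affine map of $\R^d$ onto $\R^3$, and (a) follows.

For (b), drop the hats and let $H$ be the three dimensional linear space parallel to $\mathcal K$. The function $\Lambda(\theta)-\bpi\theta$ depends only on the orthogonal projection of $\theta$ on $H$. Its restriction $\Lambda_0$ to $H$ is differentiable and nowhere $C^{r'}$, and its Legendre transform is $I_0(x)=I(\bpi+x)$. Suppose that $I_0$ is $C^{r''}$ on an open set, where $r''=\max(r',2)$. On this set $\nabla\Lambda_0(\nabla I_0(x))=x$, so $\nabla I_0$ is an injective $C^1$ map. By the constant rank theorem its derivative is invertible at some point. The inverse function theorem then makes $\nabla\Lambda_0$ of class $C^{r''-1}$ on an open set, a contradiction. \hfill $\Box$

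\medskip

Let us compare this with the martingale bounds. Suppose $R^2=\bone\bpi$ and $\bpi\xi=0$. Then $R^2\xi=0$, so $\bC_nR\xi$ is constant. As in \cite[Proposition 3.1]{dasgupta}, $\bC_n\xi$ is a martingale with bounded increments plus a deterministic term of size $O(\log n)$. Hence its variance is $O(n)$, and Azuma's inequality gives
\[
P\big(|\bC_n/(n+1)-\bpi|>t\big)\leq Ke^{-cnt^2}.
\]
This behavior can be destroyed by arbitrarily small exponential tilts. Let $\mathrm{Var}_n(\theta)$ be the sum of the variances of the components of $\bC_n$ under the law with density $e^{\bC_n\theta}/Ee^{\bC_n\theta}$.

\begin{corollary}
For every $1<\alpha<2$ there is a positive rational stochastic $R$ with $R^2=\bone\bpi$, such that $\mathrm{Var}_n(0)=O(n)$, while $\limsup_nn^{-\alpha}\mathrm{Var}_n(\theta)=\infty$ for all $\theta$ in a dense $G_\delta$ subset of $\R^d$.
\end{corollary}

{\bf Proof:} Use Theorem \ref{main} with $r'<2/\alpha$. By Baire's theorem it is enough to show that, for each $K$, the closed set $\{\theta:\mathrm{Var}_n(\theta)\leq Kn^\alpha\mbox{ for all }n\geq1\}$ contains no ball. Suppose it contains one. Since $\mathrm{Var}_n$ is the Laplacian of the convex function $\log Ee^{\bC_n\theta}$, Proposition \ref{mgf} gives, inside that ball and for $n\geq2$,
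\[
\Lambda(\theta+h)+\Lambda(\theta-h)-2\Lambda(\theta)\leq Kn^{\alpha-1}|h|^2+Kn^{-1}\log^2n .
\]
For $n$ of order $|h|^{-2/\alpha}$ the right side is $O(|h|^{r'})$. By convexity,
\[
0\leq\Lambda(\theta+h)-\Lambda(\theta)-\nabla\Lambda(\theta)\cdot h\leq K|h|^{r'}
\]
uniformly on a smaller ball. Thus $\Lambda$ is $C^{r'}$ there, a contradiction. \hfill $\Box$

\medskip

The large number of colors can be traded for randomness in the replacements.

\begin{corollary}
For every $r'>3$ there is a four color urn whose limiting cumulant generating function is nowhere $C^{r'}$. At each draw it adds one of finitely many rational probability vectors, chosen at random from a law that depends only on the color drawn.
\end{corollary}

{\bf Proof:} Take $R_\varepsilon$ from the proof of Theorem \ref{main} with $r=3$, so that $\varepsilon<1/3$. Let $b_1,\ldots,b_4$ be the points $3N(\pm1,\pm1,\pm1)$ with an even number of minus signs. Their convex hull contains $[-N,N]^3$, so the barycentric coordinates $\beta(a_j)$ of each $a_j$ form a rational probability vector. Start the four color urn from $\beta(a_1)$. When color $k$ is drawn, add $\beta(a_j)$ with probability $\pi_j(1+\varepsilon\,b_k\cdot v_j)$. This number is positive because $b_k/3$ is one of the $a_i$.

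Given the past, the mean of $b_k$ at the next draw is the average of the points $a_j$ used so far, the initial one included. Hence the successive indices $j$ have the law of the draws from the urn with matrix $R_\varepsilon$, started from its first row. Since $\beta$ is affine and injective, section 2 shows that the required function is a linear function minus the composition of $\log u_\varepsilon$ with a linear map onto $\R^3$. \hfill $\Box$

\medskip

{\bf Remark:} A function definable in an o-minimal structure is $C^k$ on a dense open set, for every $k$ \cite[Chapter 7]{vdd}. The Pfaffian closure of the real field is o-minimal \cite{speissegger}. So the rate functions in Theorem \ref{main} cannot be obtained by finitely many real algebraic operations, exponentials, compositions, inversions, primitives of continuous functions of one variable, and finite dimensional optimizations. In this sense the formulas for two color balanced urns have no general multicolor analogue.

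\section{Concluding remarks}

The order of the typical fluctuations and the Azuma-Hoeffding bounds depend on the spectrum of $R$, which amounts to linearizing $V$ at the origin. The exact exponential rate depends on the entire flow of $V$, and Theorem \ref{realize} shows that this flow can be as complicated as that of a polynomial equation. For matrices of rank two, (\ref{u}) gives $u-Vu'=f$ on the line, so $\Lambda$ is analytic outside finitely many hyperplanes. For rank four it can be nowhere smooth. We have not decided whether this can happen in rank three, or for an invertible deterministic replacement matrix, and we have not tried to make the number of colors small.

\section{Appendix}

We prove Proposition \ref{chaos}. The construction follows the idea of the geometric Lorenz model \cite{abs, gw}. A row of saddle points cuts each curve into pieces, and a return map stretches the pieces. The arrangement below allows weak contraction at the saddles and gives control of the whole of $\R^3$. In this section $\pi$ is the usual number.

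\medskip

{\bf Passing the saddles.} Fix $0<\kappa\leq1/10$ with $(1-\delta)(1+3\kappa)<1$. Let $X_0$ be the field
\[
\dot\omega=\kappa(1-\cos\omega-\cos x),\qquad\dot x=\sin x,\qquad\dot y=-2\kappa y
\]
in coordinates $(\omega,x,y)$. It has saddles at $(-\pi/2,2\pi k,0)$, with linear part $\mathrm{diag}(-\kappa,1,-2\kappa)$. For $0<\tau\leq1/10$ and $\ell\in3\pi/2+2\pi\mathbb N$ consider the box
\[
\mathcal S=\{-\pi\leq\omega\leq\pi-\tau,\ |x|\leq\ell,\ |y|\leq2\}.
\]
The field points strictly outward on the face $\Sigma_1=\{\omega=\pi-\tau\}$. It points strictly inward on the other faces, among them $\Sigma_0=\{\omega=-\pi\}$. A vector $(\xi_x,\xi_y)$ tangent to $\Sigma_0$ is {\em horizontal} if $|\xi_y|\leq|\xi_x|$. A {\em horizontal curve} is a $C^1$ graph $y=y(x)$ in $\Sigma_0$ with $|y'|\leq1$, over a compact interval called its {\em base}.

\begin{lemma}\label{passage}
There are $\eta>0$ and $K_1\geq1$, depending only on $\kappa$, such that the following hold for every smooth field $Y$ within $\eta$ of $X_0$ in $C^1(\mathcal S)$.

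(a) The orbit of almost every point of $\mathcal S$ reaches $\Sigma_1$.

(b) The set $E$ of points of $\Sigma_0$ whose orbits never reach $\Sigma_1$ is a union of sets $E_k\subset\{|x-2\pi k|<1\}$. Orbits from $E_k$ converge to the unique zero of $Y$ near $(-\pi/2,2\pi k,0)$.

(c) A horizontal curve meets $E_k$ at most once. It does meet $E_k$ if its base contains $[2\pi k-1,2\pi k+1]$.

(d) The passage map $F:\Sigma_0\setminus E\to\Sigma_1$ takes values in $\{\cos x\leq-1/2\}$. If $\xi$ is horizontal and $\xi'=DF\,\xi$, then $|\xi_x'|\geq|\xi_x|/K_1$ and $|\xi_y'|\leq K_1|\xi_x'|$.

(e) $F$ maps the points with $x=(2k+1)\pi\pm1$ into $\{\mp\sin x\geq1/K_1\}$.
\end{lemma}

{\bf Proof:} We choose a small $\delta_0>0$ depending on $\kappa$, and then $\eta$ much smaller. Bounds may depend on $\kappa$ and $\delta_0$, but not on $\eta$, $\tau$ or $\ell$.

Along an orbit, $c=\cos x$ satisfies $\dot c=-(1-c^2)+O(\eta)$. So the region $\{c\leq1-\delta_0\}$ is forward invariant in $\mathcal S$. Within bounded time an orbit in this region enters $\{c\leq-1/2\}$ and stays there. It then has $\dot\omega\geq\kappa/3$, and so reaches $\Sigma_1$ in bounded time. The points which never reach $\Sigma_1$ thus form a bounded forward invariant subset of $\{c>1-\delta_0\}$. There $\mathrm{div}\,Y>1/2$, so this subset has volume zero. This proves (a).

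While $c>1-\delta_0$ we have $|\dot\omega+\kappa\cos\omega|\leq2\kappa\delta_0$. During this initial stage, an orbit from $\Sigma_0$ needs only bounded time to enter one of the boxes
\[
U_k=\{|\omega+\pi/2|\leq3\delta_0,\ |y|\leq\delta_0,\ \cos x\geq1-\delta_0,\ |x-2\pi k|<1\},
\]
and it remains there until the stage ends. Consequently {\em the total time that an orbit from $\Sigma_0$ spends in $\mathcal S$ outside the boxes $U_k$ is bounded}.

For the difference $\Delta$ of two solutions put $\mathcal Q=\Delta_x^2-\Delta_\omega^2-\Delta_y^2$. On $U_k$ the matrix $DY$ is close to $\mathrm{diag}(-\kappa,1,-2\kappa)$. Hence $Y$ has a unique zero in $U_k$, and $\dot{\mathcal Q}\geq\kappa|\Delta|^2$ for two solutions in $U_k$. Taking one of them to be the zero, we see that an orbit remaining in $U_k$ converges to it. This proves (b).

Two orbits from $E_k$ remain in the convex subset of $\mathcal S$ where $\cos x\geq1-\delta_0$ and $|x-2\pi k|<1$. There
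\[
\tfrac12\dot{\mathcal Q}\geq(1-\delta_0)\Delta_x^2-\kappa\Delta_\omega^2-\kappa|\Delta_\omega\Delta_x|-K\eta|\Delta|^2,
\]
so $\dot{\mathcal Q}\geq\Delta_x^2\geq\mathcal Q$ whenever $\mathcal Q\geq0$. Two distinct points of a horizontal curve have $\mathcal Q\geq0$ and $\Delta_x\neq0$. If both were in $E_k$, then $\mathcal Q$ would grow without bound, which is impossible. Next, suppose a horizontal curve with base $[2\pi k-1,2\pi k+1]$ misses $E_k$. Its image under $F$ is connected, and avoids $\{x=2\pi k\}$ because orbits from $\Sigma_0$ exit only after the initial stage. But the orbits of its endpoints stay in $\{c\leq1-\delta_0\}$, and so exit on opposite sides of $x=2\pi k$. This contradiction proves (c).

When an orbit from $\Sigma_0$ first reaches $\omega=0$ it has $\dot\omega\geq0$, and hence $c\leq\eta/\kappa$. Since $\dot\omega\leq3\kappa+\eta$, it needs time at least 9 to go on to $\Sigma_1$. Also $\dot c\leq-1/2$ when $|c|\leq1/2$. So $c\leq-1/2$ at the exit.

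To estimate $DF$, transport a nonzero horizontal vector $\xi$ by the linearized flow, and form the cross product $n=Y\times\xi$ in the coordinates $(\omega,x,y)$. It satisfies
\[
\dot n=\big((\mathrm{tr}\,DY)\,\mathrm{Id}-DY^T\big)n .
\]
For $X_0$ this matrix is bounded and does not couple $n_3$ to $(n_1,n_2)$. At the saddles it equals $\mathrm{diag}(1-2\kappa,-3\kappa,1-\kappa)$. Hence $q=|(n_1,n_2)|/|n_3|$ satisfies
\[
\dot q\leq b(t)q+K\eta(1+q)^2,\qquad\frac d{dt}\log|n_3|\geq-b(t)-K\eta(1+q),
\]
where $b=-\kappa/2$ while the orbit is in some $U_k$, and $b=K$ otherwise. The bound on the time outside the boxes gives $\int_{t_1}^{t_2}b\leq K-\kappa(t_2-t_1)/2$. For a vector $\xi$ tangent to $\Sigma_0$ or $\Sigma_1$ we have
\[
Y\times\xi=(Y_x\xi_y-Y_y\xi_x,\ -Y_\omega\xi_y,\ Y_\omega\xi_x),\qquad\kappa/2\leq Y_\omega\leq1 .
\]
In particular $q(0)\leq K/\kappa$. For small $\eta$, Gronwall's inequality and a continuity argument now show that $q$ and $|n_3(0)|/|n_3(t)|$ stay bounded during the whole passage, however long it lasts. At the exit, $\xi'$ differs from the transported vector by a multiple of $Y$, so $n=Y\times\xi'$. This proves (d).

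The points in (e) exit within a bounded time $t_0$, and $w=x-(2k+1)\pi$ solves $\dot w=-\sin w+O(\eta)$. So $e^{-t_0}/2\leq\pm w\leq1$ at the exit, and (e) follows. \hfill $\Box$

\medskip

{\bf The return map.} Put $H=400K_1$ and fix $\ell\geq3H$. Regard $\omega$ as an angle modulo $2\pi$. In the remaining sector write $\omega=\pi-\tau+\tau s$ with $0\leq s\leq1$. Let $\alpha\geq0$ be a smooth function supported in $(0,1/2)$, with integral $\Gamma$. Let $X_1$ equal $X_0$ outside the sector, and inside it put
\[
X_1=X_0+\frac{(X_0)_\omega}\tau\Big(\alpha(s)(\sin x-y)\,\partial_y+\alpha(s-\tfrac12)(Hy-x)\,\partial_x\Big).
\]
In the sector $(X_0)_\omega\geq\kappa/2$, and the orbits satisfy
\[
\frac{dy}{ds}=\alpha(s)(\sin x-y)+O(\tau),\qquad\frac{dx}{ds}=\alpha(s-\tfrac12)(Hy-x)+O(\tau),
\]
where the errors are $O(\tau)$ in $C^1$. As $\tau\to0$, the map from $\Sigma_1$ to $\Sigma_0$ across the sector therefore converges in $C^1$ to $(x,y)\mapsto(x_1,y_1)$, where
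\[
y_1=\sin x+e^{-\Gamma}(y-\sin x),\qquad x_1=Hy_1+e^{-\Gamma}(x-Hy_1).
\]
Fix $\Gamma$ large, and then $\tau$ small. For every smooth $Y$ sufficiently $C^1$-close to $X_1$, the solid torus $\mathcal T=\{|x|\leq\ell,\ |y|\leq2\}$ is forward invariant, Lemma \ref{passage} applies, and the map $G$ across the sector is within $1/(10K_1)$ in $C^1$ of $(x,y)\mapsto(H\sin x,\sin x)$.

By Lemma \ref{passage}(d), the return map $G\circ F$ takes a horizontal curve that misses $E$ to a horizontal curve whose base is at least 100 times as long. By (b) and (c), a horizontal curve with base of length $w\leq1$ meets $E$ at most once. It thus has a piece with base of length $w/3$ that misses $E$, and the image of this piece has base of length at least $33w$.

Start with any nondegenerate horizontal curve and repeat this step, shortening the base to length 1 when necessary. We arrive at a curve whose base has length at least 33, and so contains some interval $[(2k+1)\pi-1,(2k+1)\pi+1]$. The piece over this interval misses $E$. By (e), its image has a base containing $[-1,1]$, and by (c) that image meets $E_0$. Hence {\em the points whose orbits converge to the saddle near $(-\pi/2,0,0)$ are dense in $\Sigma_0$}.

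\medskip

{\bf Extension to $\R^3$.} Place $\mathcal T$ in $\R^3$ by $\zeta=(\varrho\cos\omega,\varrho\sin\omega,x)$, where $\varrho=4+y$. Let
\[
X_\infty(\zeta)=\big((16-\varrho^2)\zeta_1,\ (16-\varrho^2)\zeta_2,\ -\zeta_3\big),\qquad X=\Theta X_1+(1-\Theta)X_\infty .
\]
Here $0\leq\Theta\leq1$ is smooth, equals 1 near $\mathcal T$, and is supported in $\{|x|<\ell+1,\ |y|<3\}$. Checking $X_1$ and $X_\infty$ separately, we find that $X$ satisfies
\begin{equation}\label{signs}
\begin{array}{ll}
x\dot x<0&\mbox{if }|x|\geq\ell,\\
y\dot y<0&\mbox{if }|y|\geq2\mbox{ and }\varrho\geq1,\\
\mathrm{div}\,X\geq27&\mbox{if }\varrho\leq1.
\end{array}
\end{equation}
The saddle $(-\pi/2,0,0)$ is the point $\zeta^0=(0,-4,0)$, and $DX(\zeta^0)=\mathrm{diag}(-\kappa,-2\kappa,1)$ in Cartesian coordinates. Also
\[
(\zeta-\zeta^0)\cdot X_\infty=(16-\varrho^2)(\varrho^2+4\zeta_2)-\zeta_3^2
\]
is negative for large $|\zeta|$. Move the origin to $\zeta^0$. Choose an integer $L$ such that $\mathcal B=\{|\zeta|\leq L\}$ contains $\mathcal T$ in its interior and $\zeta\cdot X<0$ for $|\zeta|\geq L$.

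Let $Y$ be smooth and sufficiently $C^1$-close to $X$ on $\mathcal B$, with $Y(0)=0$. Then $\mathcal B$ is forward invariant. On $\mathcal B$ the first two inequalities in (\ref{signs}) persist with a uniform margin, and $\mathrm{div}\,Y>1$ where $\varrho\leq1$. So the points whose orbits stay in $\mathcal B\cap\{\varrho\leq1\}$ form a null set, and all other orbits in $\mathcal B$ enter $\mathcal T$. By Lemma \ref{passage}(a), the orbit of almost every point of $\mathcal B$ reaches $\Sigma_0$. The closure of the stable set of the origin contains $\Sigma_0$, and hence every point whose orbit reaches $\Sigma_0$. It therefore contains $\mathcal B$.

\medskip

{\bf Polynomial approximation.} Choose a polynomial field $P_0$ with rational coefficients and $P_0(0)=0$, close to $X$ in $C^1$ on $\{|\zeta|\leq3L\}$. In particular $\zeta\cdot P_0<0$ for $L\leq|\zeta|\leq3L$. Put
\[
P(\zeta)=P_0(\zeta)-\Big(\frac{|\zeta|}{2L}\Big)^{2n}\zeta .
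\]
For large $n$ the last term is $C^1$-small on $\mathcal B$, and it dominates $P_0$ on $\{|\zeta|\geq3L\}$. This gives part (b) of Proposition \ref{chaos}, so every forward orbit of $P$ enters $\mathcal B$. The preceding paragraph applies to $Y=P$ and gives part (c). Finally $DP(0)$ is as close as we wish to $\mathrm{diag}(-\kappa,-2\kappa,1)$, and part (a) follows from the choice of $\kappa$. \hfill $\Box$

\end{document}
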